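\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\rms}[1]{\Vert#1\Vert_{L^2}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Randomized Block-Coordinate Primal-Dual Algorithm\\ with Optimal KKT Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many block-coordinate steps are needed to compute an approximate KKT point of a nonsmooth, linearly constrained convex program with $n$ blocks.
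For this problem, Tran-Dinh and Liu proved $\Oc(n/k)$ and $\Oc(n^2/k^2)$ rates on objective residuals, feasibility, and a gap function, but the KKT residual of their iterates need not tend to zero.
Our algorithm uses the same kind of step and has KKT residual $\Oc(S_h^2/k^2+S_K/k)$ after $k\geq Cn\log\log n$ steps.
Here $S_h$ is the sum of the square roots of the block smoothness constants, and $S_K$ is the sum of the block norms of the constraint matrix.
Under strong convexity, the infeasibility is $\Oc(S_K^2/k^2)$ up to an exponentially small term, and the stationarity residual decays exponentially.
We show that no randomized algorithm can improve any of the polynomial terms.
We also show that the start-up cost $n\log\log n$ is necessary, already for quadratic problems.
\end{abstract}

\section{Introduction}
This paper is about the convex program
\begin{equation}\label{P}
F^\star:=\min_{x\in\R^p,\,w\in\R^m}\Big\{F(x,w):=h(x)+\sum_{i=1}^nf_i(x_i)+g(w)\quad\text{s.t.}\quad Kx+Bw=b\Big\}.\tag{P}
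\end{equation}
The variable $x$ has $n$ blocks, $K=[K_1,\dots,K_n]$, and $b\in\R^d$.
The function $h$ is smooth, while $f:=\sum_if_i$ and $g$ may be nonsmooth.
The Lagrangian is $\Lc(x,w,y):=F(x,w)+\ip{y,Kx+Bw-b}$, and the dual problem is
\begin{equation}\label{D}
D^\star:=\max_{y\in\R^d}\Big\{D(y):=\inf_{x,w}\Lc(x,w,y)\Big\}.\tag{D}
\end{equation}
Let $L_i$ be a smoothness constant of $h$ in block $i$, and let $a_i\geq\norm{K_i}$. We write
\[
S_h:=\sum_{i=1}^n\sqrt{L_i},\qquad S_K:=\sum_{i=1}^na_i,\qquad \bar n:=n\ln\ln(n+16).
\]

\noindent\textbf{Motivation.}
Tran-Dinh and Liu \cite[Theorems 3.1 and 3.2]{TL} solve \eqref{P} by updating one random block per step.
After $k$ steps, their objective residuals, infeasibility, and gap are $\Oc(n/k)$, and they are $\Oc(n^2/k^2)$ if $f$ is strongly convex.

These criteria do not control the KKT residual, which a solver can measure and use to stop.
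For example, let $n\geq2$, $f=\norm{\cdot}_1$, $h=0$, $K=0$, and $x^0=(1,\dots,1)$.
By \cite[Lemma 5.1]{TL}, each of their iterates is a convex combination of earlier proximal points, which are nonnegative here. The first of these points has positive weight and has a coordinate equal to one.
Hence $\mathrm{dist}(0,\partial f(x^k))\geq1$ for every $k$.
Also, the optimality statements in \cite{TL} concern only $n=1$.
We therefore ask for the optimal rate of the KKT residual, with its dependence on $n$.

\medskip\noindent\textbf{Related work.}
Randomized primal-dual methods with rates on objective values or gaps include \cite{ATFC,CERS,TL}.
For $h=0$, Alacaoglu, Cevher, and Wright \cite{ACW} reach accuracy $\varepsilon$ in objective and feasibility with $\Oc(n+S_K/\varepsilon)$ steps.
The closest result on KKT points is due to Li and Qu \cite{LQ}.
Their augmented Lagrangian framework allows randomized inner solvers and needs $\tilde\Oc(1/\varepsilon)$ inner steps, or $\tilde\Oc(1/\sqrt\varepsilon)$ under strong convexity.
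Sujanani, Ghadimi, and Wolkowicz \cite{SGW} obtain optimal KKT complexities with augmented Lagrangian methods that use full gradients.

For finite-sum monotone inclusions with mean-square Lipschitz constant $\hat L$, the residual complexity $\tilde\Oc(n+\sqrt n\hat L/\varepsilon)$ is proved in \cite{CAD}.
Zhou \cite{Zhou} removes all logarithms, including the one in the additive term, and proves optimality among linear-span methods.
These methods evaluate a full resolvent at every step.
Splitting \eqref{P} by blocks with $h=0$ gives $\sqrt n\hat L=n\norm{K}$, which can be $\sqrt n\,S_K$ even when the block norms are equal.
An additive $n\log\log n$ occurs in the upper bound of \cite{SJM} for finite-sum objective values.
We know of no earlier lower bound of this order for block-coordinate methods.

\medskip\noindent\textbf{Contribution.}
We prove the following, with absolute constants.
\begin{itemize}
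\item[(a)] After $k\geq C\bar n$ block steps, our algorithm has stationarity residual $\Oc(S_h^2/k^2+S_K/k)$ and infeasibility $\Oc(S_K/k)$ (Theorem~\ref{th:cvx}).
\item[(b)] If $f$ is $\mu$-strongly convex, the infeasibility is $\Oc(S_K^2/(\mu k^2))$ plus an exponentially small term, and the stationarity residual is exponentially small (Theorem~\ref{th:scvx}).
\item[(c)] Each polynomial term is optimal among all randomized algorithms, for all constants $L_i$ and $a_i$ (Theorem~\ref{th:low}). The start-up cost $\bar n$ cannot be lowered either (Theorem~\ref{th:tree}).
\end{itemize}
In particular, let $R_x$ and $R_y$ bound the initial primal and dual distances, and suppose that $L_i=L$ for all $i$.
Then the complexity of reaching stationarity $\varepsilon_r\leq LR_x$ and infeasibility $\varepsilon_u$ is
\begin{equation}\label{eq:theta}
\Theta\bigg(n\log\log n+n\sqrt{\frac{LR_x}{\varepsilon_r}}+\frac{S_KR_y}{\varepsilon_r}+\frac{S_KR_x}{\varepsilon_u}\bigg).
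\end{equation}

\noindent\textbf{Comparison.}
Our bounds also yield the four criteria of \cite{TL}, in stronger forms.
In the convex case the smoothness term $nL/k$ becomes $n^2L/k^2$.
The initial duality gap, which may be infinite, no longer appears.
The supremum in the gap and the absolute value in the objective residual move inside the expectation.
In the strongly convex case the dual bound needs no Lipschitz assumption on $(f+h)^*$.
On the other hand, the method of \cite{TL} has a single loop and small constants, and its bounds hold from the first step. Ours has nested loops and large constants.

We borrow several tools.
The outer loop is the proximal method of multipliers \cite{Roc}, with a relative error rule in the spirit of \cite{SS}.
The inner iteration is that of \cite{FR}, with the sampling of \cite{AQRY,NS} and a random output index, as in \cite{ACW}.
Accumulating regularizers to obtain small gradients is due to \cite{AZ,LOZ}, and \cite{Pod} uses it to meet a relative error rule.
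One pass can gain a large factor on well-conditioned finite sums \cite{HLOY}, and doubly exponential schedules appear in \cite{SJM}.
Theorem~\ref{th:low} adapts the chain constructions of \cite{LZ,OX,WS}.
The main new ingredients are the schedule in Algorithm~\ref{alg:cert}, the forest that proves its start-up cost optimal, and the second half of Algorithm~\ref{alg:main}.

\medskip\noindent\textbf{Content.}
Section~\ref{sec:bg} fixes the setting.
Section~\ref{sec:alg} presents the algorithm and the upper and lower bounds.
Section~\ref{sec:proofs} contains the proofs.

\section{Assumptions and Background}\label{sec:bg}
\subsection{Notation and the cost model}
Norms are Euclidean, $[n]:=\{1,\dots,n\}$, $U_i$ embeds block $i$ into $\R^p$, and $\nabla_i:=U_i^\top\nabla$.
For a random vector $X$ we put $\rms{X}:=(\E\norm{X}^2)^{1/2}$.
The letter $C$ denotes absolute constants.

A \emph{block query} to block $i$ evaluates one of $\nabla_ih(x)$, $\mathrm{prox}_{tf_i}(x_i)$, $K_ix_i$, or $K_i^\top y$ at an arbitrary argument.
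A \emph{block step} makes at most one query of each type to one block, and solves at most one problem of the form
\begin{equation}\label{eq:w}
\min_w\big\{g(w)+\tfrac\rho2\norm{Bw-z}^2\big\},\qquad\rho>0,\ z\in\R^d.
\end{equation}
This is the work of one iteration in \cite{TL}.

\subsection{Assumptions and optimality measures}
A \emph{certificate} is a tuple $(x,w,y,r,u)$ such that
\begin{equation}\label{eq:cert}
r\in\nabla h(x)+\partial f(x)+K^\top y,\qquad 0\in\partial g(w)+B^\top y,\qquad u=Kx+Bw-b.
\end{equation}
We call $r$ the stationarity residual and $u$ the infeasibility. A KKT point has $r=0$ and $u=0$.

\begin{assumption}\label{as}
The functions $f_i$ and $g$ are proper, closed, and convex.
The function $h$ is convex and differentiable on $\R^p$, and $\norm{\nabla_ih(x+U_iz)-\nabla_ih(x)}\leq L_i\norm z$ for all $x,z,i$.
The bounds $a_i\geq\norm{K_i}$ are positive.
Every problem \eqref{eq:w} has a solution, and \eqref{P} has a KKT point $(x^\star,w^\star,y^\star)$.
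\end{assumption}

This is the setting of \cite{TL}, where a Slater condition provides the KKT point.
We fix any initial pair $(x^0,y^0)$ and numbers $R_x\geq\norm{x^0-x^\star}$ and $R_y\geq\norm{y^0-y^\star}$.

\medskip\noindent\textbf{Primal-dual gap.}
For $X\in[0,\infty]$ and $Y\geq0$, define
\[
\Gc_{X,Y}(x,w,y):=\sup\big\{\Lc(x,w,y')-\Lc(x',w',y):\norm{x'-x^0}\leq X,\ w'\in\R^m,\ \norm{y'-y^0}\leq Y\big\}.
\]
It controls both objective residuals (Lemma~\ref{le:cert}).

\section{Randomized Block-Coordinate Method of Multipliers}\label{sec:alg}
\subsection{The main idea and the algorithm}
\noindent\textbf{Main idea.}
Given a penalty $\rho>0$, a multiplier $\dot y$, and a right-hand side $c$, let
\begin{equation}\label{eq:H}
H_{\rho,\dot y,c}(x):=h(x)+\min_w\Big\{g(w)+\ip{\dot y,Kx+Bw-c}+\frac\rho2\norm{Kx+Bw-c}^2\Big\}.
\end{equation}
Let $w(x)$ be a minimizer in \eqref{eq:H}, and put $y(x):=\dot y+\rho(Kx+Bw(x)-c)$.
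This function is smooth, with block constants $\ell_i=L_i+\rho a_i^2$.
Every subgradient of $H_{\rho,\dot y,c}+f$ at $x$ is a stationarity residual of $(x,w(x),y(x))$; see Lemma~\ref{le:AL}.

The central task is thus to find a small subgradient of $H+\varphi$, where $H$ has block constants $\ell_i$, and $\varphi=\sum_i\varphi_i$ is separable and $\nu$-strongly convex.
Put $S:=\sum_i\sqrt{\ell_i}$ and $s:=S/\sqrt\nu$.
\begin{itemize}
\item \textsc{Contract} multiplies the distance to the minimizer by a factor $\theta$, in $n+2s/\theta$ steps.
\item \textsc{Certify} alternates \textsc{Contract} with the addition of quadratic terms, until one full proximal step is safe. Strong contractions become cheap as the modulus grows, so the modulus can grow doubly exponentially.
\item The outer loop calls \textsc{Certify} once in the convex case. In the strongly convex case it first raises the penalty to reduce $u$. It then lowers the penalty and moves the current $u$ into the right-hand side, which reduces $r$ and keeps $u$ of the same order.
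\end{itemize}

\begin{algorithm}[ht]
\caption{(Randomized block-coordinate method of multipliers)}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $\alpha$, $\nu$, $\rho$, and $P$ as in Theorem~\ref{th:cvx} or Theorem~\ref{th:scvx}.
\For{$t=0,\dots,2P$}
\State Set $\rho_t:=4^{-|t-P|}\rho$. Set $c^t:=b$ if $t\leq P$, and $c^t:=b+u^t$ otherwise.
\State $(x^{t+1},e^{t+1}):=\textsc{Certify}\big(H_{\rho_t,y^t,c^t},\ f+\frac\alpha2\norm{\cdot-x^0}^2,\ \nu,\ x^t\big)$.
\State $w^{t+1}:=w(x^{t+1})$ and $y^{t+1}:=y^t+\rho_t(Kx^{t+1}+Bw^{t+1}-c^t)$.
\State $r^{t+1}:=e^{t+1}-\alpha(x^{t+1}-x^0)$ and $u^{t+1}:=Kx^{t+1}+Bw^{t+1}-b$.
\EndFor
\State \Return the last tuple, denoted by $(x,w,y,r,u)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Certify}(H,\varphi,\nu,z^0)$}\label{alg:cert}
\begin{algorithmic}[1]
\State Set $\omega_0:=1$, $\omega_1:=16$, and $\omega_{j+1}:=\omega_j^{5/4}$ for $j\geq1$. Let $J:=\min\{j\geq1:\omega_j\geq s^2\}$.
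\State Set $\varphi^0:=\varphi$, $\theta_0:=1/768$, and $\theta_j:=\omega_j/(2\omega_{j+1})$ for $j\geq1$.
\For{$j=0,\dots,J-1$}
\State $z^{j+1}:=\textsc{Contract}(H,\varphi^j,\nu\omega_j,z^j,\theta_j)$.
\State $\varphi^{j+1}:=\varphi^j+\frac\nu2(\omega_{j+1}-\omega_j)\norm{\cdot-z^{j+1}}^2$.
\EndFor
\State $z^+:=\argmin_z\{\ip{\nabla H(z^J),z}+\varphi^J(z)\}$.
\State \Return $z^+$ and $e:=\nabla H(z^+)-\nabla H(z^J)-\nu\sum_{j=1}^J(\omega_j-\omega_{j-1})(z^+-z^j)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Contract}(H,\varphi,\nu,z^0,\theta)$}\label{alg:con}
\begin{algorithmic}[1]
\State Set $N:=\lceil2S/(\theta\sqrt\nu)\rceil$, $q_i:=\sqrt{\ell_i}/S$, $\Gamma_t:=t(t+1)/2$, and $v^0:=z^0$.
\State Draw $t^*\in[N]$ with $\mathbb P(t^*=t)=t/\Gamma_N$.
\For{$t=1,2,\dots$}
\State Set $\hat v^t:=(\Gamma_{t-1}v^{t-1}+tz^{t-1})/\Gamma_t$. Define, without yet computing them,
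\[
\bar z^t_i:=\argmin_{z_i}\big\{t\varphi_i(z_i)+t\ip{\nabla_iH(\hat v^t),z_i}+S^2q_i\norm{z_i-z_i^{t-1}}^2\big\},\qquad i\in[n].
\]
\State If $t=t^*$, compute all blocks and \Return $\bar z^t$.
\State Draw $i$ with probability $q_i$, and set $z^t:=z^{t-1}+U_i(\bar z_i^t-z_i^{t-1})$.
\State $v^t:=\hat v^t+\frac{t}{q_i\Gamma_t}(z^t-z^{t-1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Per-iteration complexity.}
Each minimization over a block is one proximal operation of $f_i$.
As in \cite{FR}, full vectors need not be updated.
The vector $\zeta^t:=\Gamma_t(v^t-z^t)$ satisfies
\[
\zeta^t=\zeta^{t-1}+(t/q_i-\Gamma_t)(z^t-z^{t-1}),\qquad\hat v^t=z^{t-1}+\zeta^{t-1}/\Gamma_t.
\]
If we store $Kz^t$ and $K\zeta^t$, an iteration with $t<t^*$ is one block step.
The last iteration takes $n$ steps and also gives $K\bar z^{t^*}$.
The output of Algorithm~\ref{alg:main} is not an average: each $x_i$ is the result of the last proximal operation of $f_i$, and $y$ is the last multiplier.

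\subsection{Guarantees under general convexity}
\begin{theorem}\label{th:cvx}
Let Assumption~\ref{as} hold. Given $T\geq\bar n$ and $\gamma>0$, choose
\[
P:=0,\qquad\nu:=\alpha:=\frac{S_h^2}{T^2}+\frac{\gamma S_K}{T},\qquad\rho:=\frac{\nu T^2}{S_K^2}.
\]
Then Algorithm~\ref{alg:main} takes at most $CT$ block steps and returns a certificate with
\begin{align*}
\rms r&\leq\frac{2S_h^2R_x}{T^2}+\frac{2S_K(\gamma R_x+R_y)}{T},&&\text{(stationarity)}\\
\rms u&\leq\frac{3S_K(R_x+R_y/\gamma)}{2T},&&\text{(feasibility)}\\
\E\,\Gc_{X,Y}(x,w,y)&\leq\frac{9S_h^2X^2}{T^2}+\frac{9S_K(\gamma X^2+Y^2/\gamma)}{T},&&\text{(gap)}
\end{align*}
for all $X\geq R_x$ and $Y\geq R_y$.
\end{theorem}

The algorithm does not need $R_x$ or $R_y$.
Like $\rho_0$ in \cite{TL}, the parameter $\gamma$ balances them, and the choice $\gamma=R_y/R_x$ matches the lower bounds below.

\subsection{Guarantees under strong convexity}
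\begin{theorem}\label{th:scvx}
Let Assumption~\ref{as} hold, and let every $f_i$ be $\mu$-strongly convex with $\mu>0$.
Given $T\geq T_\mu:=\bar n+S_h/\sqrt\mu$, choose
\[
P:=\lceil T/T_\mu\rceil,\qquad\alpha:=0,\qquad\nu:=\mu,\qquad\rho:=\frac{\nu T^2}{S_K^2}.
\]
Then Algorithm~\ref{alg:main} takes at most $CT$ block steps and returns a certificate with
\begin{align*}
\rms r&\leq4^{-T/T_\mu}\Big(\mu R_x+\frac{S_KR_y}{T}\Big),&&\text{(stationarity)}\\
\rms u&\leq\frac{4S_K^2R_y}{\mu T^2}+2^{-T/T_\mu}\,\frac{4S_KR_x}{T},&&\text{(feasibility)}\\
\E\,\Gc_{\infty,Y}(x,w,y)&\leq34\Big(\frac{S_K^2Y^2}{\mu T^2}+4^{-T/T_\mu}\mu R_x^2\Big),&&\text{(gap)}
\end{align*}
for all $Y\geq R_y$.
\end{theorem}

If $h$ is the strongly convex function, we move $\frac\mu2\norm x^2$ from $h$ to $f$, as in \cite{TL}.

\begin{remark}[Unknown horizon]
Run the algorithm from $(x^0,y^0)$, doubling $T$ each time from its least admissible value.
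After $k\geq C\bar n$ steps (respectively, $k\geq CT_\mu$), the latest output satisfies the bounds with some $T\geq k/C$.
\end{remark}

\begin{remark}[Bounds with probability one]
Repeat each call of \textsc{Certify} until $\norm e\leq\frac\nu5\norm{z^+-z^0}$.
By Lemma~\ref{le:certify}, the bound on the number of steps then holds in expectation with an extra factor $4/3$.
The proofs of both theorems apply to each sample path, so all error bounds hold almost surely, without expectations.
\end{remark}

\subsection{Matching lower bounds}
A \emph{$k$-query algorithm} is any randomized rule that makes at most $k$ adaptive block queries and then outputs a point.
No span condition is imposed, and the algorithm may know $f$, $g$, $B$, and $b$ completely.
In this subsection $(x^0,y^0)=0$.
The hard instances are quadratic and high-dimensional, with $g=0$ and $B=0$, so the output determines $r$ and $u$.

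\begin{theorem}\label{th:low}
Fix $L_i\geq0$, $a_i>0$, $R_x,R_y,\mu>0$, and $k\geq n$.
For every $k$-query algorithm, each of the inequalities
\[
\text{\rm(a)}\ \ \E\norm u\geq\frac{S_KR_x}{16k},\qquad
\text{\rm(b)}\ \ \E\norm r\geq\frac{S_KR_y}{16k},\qquad
\text{\rm(c)}\ \ \E\norm r\geq\frac{S_h^2R_x}{128k^2}
\]
holds on some instance satisfying Assumption~\ref{as} with $\norm{x^\star}\leq R_x$ and $\norm{y^\star}\leq R_y$.
Moreover,
\[
\text{\rm(d)}\ \ \E\norm u\geq\frac{S_K^2R_y}{128\mu k^2}
\]
holds on some instance with $\mu$-strongly convex $f_i$, $\norm{y^\star}\leq R_y$, and $\norm{x^\star}=S_KR_y/(8\mu k)$.
\end{theorem}

\begin{theorem}\label{th:tree}
Let $L,R_x>0$. Let $M\geq8$ and $J\geq1$ be integers with $M^{5^{J-1}}\leq n$, and let $k\leq nJ/12$.
For every $k$-query algorithm there is an instance with $K=0$, $b=0$, $L_i=L$ for all $i$, and $\norm{x^\star}=R_x$, on which
\[
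\E\norm r\geq\frac{M^2}{32}\,LR_x.
\]
\end{theorem}

With $M=8$, the theorem shows that the modest accuracy $LR_x$ already requires $\Omega(\log\log n)$ passes over the blocks.
With $J$ fixed, it shows that after any constant number of passes the residual can still exceed $LR_x$ by a power of $n$.

\begin{corollary}\label{co}
Let $n\geq8$, $L_i=L>0$, $a_i>0$, $R_x,R_y,\varepsilon_u>0$, and $0<\varepsilon_r\leq LR_x$.
The least $k$ for which some $k$-query algorithm returns a certificate with $\E\norm r\leq\varepsilon_r$ and $\E\norm u\leq\varepsilon_u$ on all instances with these constants is given by \eqref{eq:theta}.
\end{corollary}

\section{Proofs of the Main Results}\label{sec:proofs}
A run of Algorithm~\ref{alg:main} has finitely many outcomes, so all its moments are finite.

\subsection{Preliminary results}
\begin{lemma}\label{le:cert}
Let $f$ be $\mu$-strongly convex with $\mu\geq0$, and let $(x,w,y,r,u)$ be a certificate.
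For every other certificate $(x',w',y',r',u')$,
\begin{equation}\label{eq:mono}
\ip{r-r',x-x'}\geq\mu\norm{x-x'}^2+\ip{u-u',y-y'}.
\end{equation}
For every point $(x',w',y')$,
\begin{equation}\label{eq:gap}
\Lc(x,w,y')-\Lc(x',w',y)\leq\ip{r,x-x'}-\tfrac\mu2\norm{x-x'}^2+\ip{u,y'-y}.
\end{equation}
If $X\geq R_x$ and $Y\geq2R_y+\norm{y^0}$, then $|F(x,w)-F^\star|\leq\Gc_{X,Y}(x,w,y)$.
If $Y\geq R_y$ and $\mathrm{dom}f$ lies within distance $X\leq\infty$ of $x^0$, then $D^\star-D(y)\leq\Gc_{X,Y}(x,w,y)$.
\end{lemma}

\begin{proof}
By monotonicity of $\partial(h+f)$ and $\partial g$,
\[
\ip{r-r'-K^\top(y-y'),x-x'}\geq\mu\norm{x-x'}^2,\qquad-\ip{B^\top(y-y'),w-w'}\geq0.
\]
The sum is \eqref{eq:mono}.
Inequality \eqref{eq:gap} holds because $(r,0)$ is a subgradient of $\Lc(\cdot,\cdot,y)$ at $(x,w)$, and $\Lc(x,w,\cdot)$ is affine with slope $u$.

In the gap, take $(x',w')=(x^\star,w^\star)$.
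The choice $y'=0$ gives $F(x,w)-F^\star$.
The choice $y'=2y^\star$ gives $2\Lc(x,w,y^\star)-F(x,w)-F^\star\geq F^\star-F(x,w)$, since $\Lc(x,w,y^\star)\geq F^\star=D^\star$.
For the last claim, take $y'=y^\star$ and the supremum over $(x',w')$.
\end{proof}

\subsection{Properties of the augmented Lagrangian}
\begin{lemma}\label{le:AL}
The function $H=H_{\rho,\dot y,c}$ is convex and differentiable.
We have $\nabla H(x)=\nabla h(x)+K^\top y(x)$ and $0\in\partial g(w(x))+B^\top y(x)$.
With $\ell_i=L_i+\rho a_i^2$,
\begin{equation}\label{eq:desc}
H(x+U_iz_i)\leq H(x)+\ip{\nabla_iH(x),z_i}+\tfrac{\ell_i}2\norm{z_i}^2.
\end{equation}
Moreover, $\nabla H$ is $S^2$-Lipschitz, and $S\leq S_h+\sqrt\rho\,S_K$.
\end{lemma}

\begin{proof}
The minimum $\psi(x)$ in \eqref{eq:H} is finite, and it is convex by partial minimization.
Using $w(x)$ as a candidate at $x+z$ gives $\psi(x+z)\leq\psi(x)+\ip{y(x),Kz}+\frac\rho2\norm{Kz}^2$.
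So $K^\top y(x)$ is the only subgradient of $\psi$ at $x$, and \eqref{eq:desc} follows.
The inclusion is the optimality condition for $w(x)$.

Let $\lambda_i:=\ell_i/\sum_j\ell_j$.
Applying convexity and \eqref{eq:desc} to $x+z=\sum_i\lambda_i(x+U_iz_i/\lambda_i)$ gives $H(x+z)\leq H(x)+\ip{\nabla H(x),z}+\frac12(\sum_j\ell_j)\norm z^2$.
For convex $H$, this implies that $\nabla H$ is Lipschitz with constant $\sum_j\ell_j\leq S^2$.
Finally, $\sqrt{\ell_i}\leq\sqrt{L_i}+\sqrt\rho\,a_i$.
\end{proof}

\subsection{Key estimates for the two subroutines}
In this subsection $H$ is as in Lemma~\ref{le:AL}, each $\varphi_i$ is proper, closed, and $\nu$-strongly convex, and $z^\star$ minimizes $H+\varphi$.
The starting point $z^0\in\R^p$ is arbitrary.

\begin{lemma}\label{le:contract}
Given $Kz^0$, \textsc{Contract} takes at most $n+2S/(\theta\sqrt\nu)$ block steps, and its output satisfies $\rms{\bar z^{t^*}-z^\star}\leq\theta\norm{z^0-z^\star}$.
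\end{lemma}

\begin{proof}
Moving a linear function from $H$ to $\varphi$ and adding constants do not change the iterates.
We may thus assume that $\nabla H(z^\star)=0$ and $H(z^\star)=\varphi(z^\star)=0$.
Then $H\geq0$ and $\varphi(z)\geq\frac\nu2\norm{z-z^\star}^2$.
For the analysis, we continue the iteration up to $N$ regardless of $t^*$.
Let $\E_t$ be the conditional expectation over the block drawn in iteration $t$, and let $\norm z_q^2:=\sum_iq_i\norm{z_i}^2$.

Since $\ell_i/q_i=S^2q_i$ and $t^2\leq2\Gamma_t$, inequality \eqref{eq:desc} gives
\[
\Gamma_t\E_tH(v^t)\leq\Gamma_tH(\hat v^t)+t\ip{\nabla H(\hat v^t),\bar z^t-z^{t-1}}+S^2\norm{\bar z^t-z^{t-1}}_q^2.
\]
Since $t(z^\star-z^{t-1})=\Gamma_{t-1}(v^{t-1}-\hat v^t)+t(z^\star-\hat v^t)$, convexity gives
\[
\Gamma_tH(\hat v^t)+t\ip{\nabla H(\hat v^t),z^\star-z^{t-1}}\leq\Gamma_{t-1}H(v^{t-1}).
\]
Strong convexity of the problem that defines $\bar z^t$ gives
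\[
t\varphi(\bar z^t)+t\ip{\nabla H(\hat v^t),\bar z^t-z^\star}+S^2\norm{\bar z^t-z^{t-1}}_q^2\leq S^2\big(\norm{z^{t-1}-z^\star}_q^2-\norm{\bar z^t-z^\star}_q^2\big).
\]
The right-hand side equals $S^2(\norm{z^{t-1}-z^\star}^2-\E_t\norm{z^t-z^\star}^2)$.
Adding the three inequalities, we get
\[
\E_t\big[\Gamma_tH(v^t)+S^2\norm{z^t-z^\star}^2\big]+t\varphi(\bar z^t)\leq\Gamma_{t-1}H(v^{t-1})+S^2\norm{z^{t-1}-z^\star}^2.
\]
As $\Gamma_0=0$, summing yields $\sum_{t\leq N}t\,\E\varphi(\bar z^t)\leq S^2\norm{z^0-z^\star}^2$.
The index $t^*$ is independent of the blocks, so
\[
\E\norm{\bar z^{t^*}-z^\star}^2\leq\frac{2S^2}{\nu\Gamma_N}\norm{z^0-z^\star}^2\leq\theta^2\norm{z^0-z^\star}^2.
\]
The number of steps is at most $N-1+n$.
\end{proof}

\begin{lemma}\label{le:certify}
\textsc{Certify} takes at most $C(\bar n+s)$ block steps and returns $e\in\partial(H+\varphi)(z^+)$ with
\begin{equation}\label{eq:rel}
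\rms e\leq\tfrac\nu5\rms{z^+-z^0}.
\end{equation}
Also, $\norm e\leq\frac\nu5\norm{z^+-z^0}$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
The inclusion is a rearrangement of $-\nabla H(z^J)\in\partial\varphi^J(z^+)$.

\emph{Distances.}
The function $\varphi^j$ is $\nu\omega_j$-strongly convex.
Let $z_j^\star$ minimize $H+\varphi^j$, and put $\delta_j:=\rms{z^j-z_j^\star}$.
Comparing the values of $H+\varphi^{j+1}$ at $z_{j+1}^\star$ and $z_j^\star$ shows that $\norm{z^{j+1}-z^\star_{j+1}}\leq\norm{z^{j+1}-z_j^\star}$.
Lemma~\ref{le:contract}, applied conditionally, gives $\rms{z^{j+1}-z_j^\star}\leq\theta_j\delta_j$.
Hence $\delta_{j+1}\leq\theta_j\delta_j$ and $\rms{z^{j+1}-z^j}\leq2\delta_j$ for $j<J$. In particular,
\[
\omega_j\delta_j\leq2^{1-j}\omega_1\delta_1\leq2^{1-j}\delta_0/48\qquad(1\leq j\leq J).
\]
Set $z^{J+1}:=z^+$.
The map $v\mapsto\argmin_z\{\ip{\nabla H(v),z}+\varphi^J(z)\}$ fixes $z_J^\star$ and has Lipschitz constant at most $S^2/(\nu\omega_J)\leq1$.
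So $\rms{z^{J+1}-z^J}\leq2\delta_J$ as well.

\emph{Residual.}
We have
\[
\sum_{j=1}^J(\omega_j-\omega_{j-1})(z^+-z^j)=\sum_{j=1}^J(\omega_j-1)(z^{j+1}-z^j),
\]
and $\norm{\nabla H(z^+)-\nabla H(z^J)}\leq\nu\omega_J\norm{z^{J+1}-z^J}$. Therefore
\[
\rms e\leq2\nu\Big(\omega_J\delta_J+\sum_{j=1}^J\omega_j\delta_j\Big)\leq\frac{\nu\delta_0}{12}.
\]
By strong convexity, $\nu\delta_0\leq\nu\norm{z^+-z^0}+\norm e$ on every sample path. This gives \eqref{eq:rel}.
By Markov's inequality, $\norm e\leq\nu\delta_0/6$ with probability at least $3/4$, which gives the last claim in the same way.

\emph{Cost.}
Computing $Kz^0$, $z^+$, and $\nabla H(z^+)$ takes $3n$ steps.
Stage $0$ takes at most $n+1536s$ steps, and stage $j\geq1$ at most $n+4s\,\omega_j^{-1/4}$.
Since $\omega_j^{-1/4}=2^{-(5/4)^{j-1}}\leq2^{-1-(j-1)/4}$, the total is at most $(J+3)n+1550s$.
Moreover,
\[
J\leq2+\log_{5/4}\max\{1,\log_{16}s^2\}.
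\]
If $s\leq n^2$, then $Jn\leq C\bar n$. Otherwise $Jn\leq J\sqrt s\leq Cs$.
\end{proof}

By Lemmas~\ref{le:AL} and~\ref{le:certify}, every tuple computed in Algorithm~\ref{alg:main} is a certificate.
By conditioning, \eqref{eq:rel} also holds when the input depends on earlier calls.

\subsection{The proof of Theorem~\ref{th:cvx}: General convex case}
There is one call of \textsc{Certify}, with $s\leq(S_h+\sqrt\rho S_K)/\sqrt\alpha\leq2T$. This gives the cost.

We have $r=e-\alpha(x-x^0)$ and $u=(y-y^0)/\rho$. Applying \eqref{eq:mono} with the KKT point gives
\[
\alpha\ip{x-x^0,x-x^\star}+\rho^{-1}\ip{y-y^0,y-y^\star}\leq\ip{e,x-x^\star}.
\]
Let $\Delta^2:=\alpha\rms{x-x^0}^2+\rho^{-1}\rms{y-y^0}^2$ and $\mathcal R^2:=\alpha R_x^2+R_y^2/\rho$.
Taking expectations, and using the Cauchy--Schwarz inequality and \eqref{eq:rel}, we obtain $\Delta^2-\Delta\mathcal R\leq\frac15\Delta(\Delta+\mathcal R)$.
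Thus $\Delta\leq\frac32\mathcal R$, and
\[
\rms r\leq\tfrac65\alpha\rms{x-x^0}\leq\tfrac95\sqrt\alpha\,\mathcal R,\qquad\rms u\leq\tfrac32\mathcal R/\sqrt\rho.
\]
The first two bounds now follow from $\sqrt{\alpha/\rho}=S_K/T$ and $1/\rho\leq S_K/(\gamma T)$.

Let $\mathcal E:=\alpha X^2+Y^2/\rho\geq\mathcal R^2$. By \eqref{eq:gap},
\[
\E\,\Gc_{X,Y}\leq\rms r\big(\rms{x-x^0}+X\big)+\rms u\big(\rms{y-y^0}+Y\big)\leq\big(\tfrac95+\tfrac32\big)\tfrac52\,\mathcal E\leq9\mathcal E.
\]
This proves the third bound.\qed

\subsection{The proof of Theorem~\ref{th:scvx}: Strongly convex case}
In call $t$ we have $s\leq S_h/\sqrt\mu+2^{-|t-P|}T$.
The total cost is thus at most $C((2P+1)T_\mu+3T)\leq8CT$.
Since $\alpha=0$, inequality \eqref{eq:rel} reads $\rms{r^{t+1}}\leq\frac\mu5\rms{x^{t+1}-x^t}$.
Put $\bar R:=R_y+2^{-P}\sqrt{\mu\rho}\,R_x$.

\emph{Increasing penalties.}
Let $t\leq P$ and $\delta_t:=\rms{x^t-x^\star}$.
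Here $y^{t+1}-y^t=\rho_tu^{t+1}$, and
\[
2\E\ip{r^{t+1},x^{t+1}-x^\star}\leq\tfrac{2\mu}5(\delta_t+\delta_{t+1})\delta_{t+1}\leq\tfrac\mu5(\delta_t^2+3\delta_{t+1}^2).
\]
We apply \eqref{eq:mono} with the KKT point, multiply by $2\rho_t$, and take expectations:
\begin{equation}\label{eq:up}
\tfrac75\mu\rho_t\delta_{t+1}^2+\rms{y^{t+1}-y^\star}^2+\rho_t^2\rms{u^{t+1}}^2\leq V_t:=\tfrac15\mu\rho_t\delta_t^2+\rms{y^t-y^\star}^2.
\end{equation}
For $t<P$ we have $\rho_{t+1}=4\rho_t$, so $V_{t+1}\leq V_t$.
Hence $V_P\leq V_0\leq\bar R^2$.
At $t=P$, inequality \eqref{eq:up} gives $\delta_P+\delta_{P+1}\leq(\sqrt5+1)\bar R/\sqrt{\mu\rho}$, and
\[
\rms{r^{P+1}}\leq\sqrt{\mu/\rho}\,\bar R,\qquad\rms{u^{P+1}}\leq\bar R/\rho,\qquad\rms{y^{P+1}-y^\star}\leq\bar R.
\]

\emph{Decreasing penalties.}
Let $t=P+j$ with $1\leq j\leq P$, and put $\sigma:=\rms{x^{t+1}-x^t}$.
The choice of $c^t$ gives $y^{t+1}-y^t=\rho_t(u^{t+1}-u^t)$.
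Applying \eqref{eq:mono} to certificates $t+1$ and $t$, we get
\[
\tfrac45\mu\sigma^2+\rho_t\rms{u^{t+1}-u^t}^2\leq\sigma\rms{r^t}.
\]
It follows that $\rms{r^{t+1}}\leq\frac\mu5\sigma\leq\frac14\rms{r^t}$.
Maximizing over $\sigma$ also gives $\rho_t\rms{u^{t+1}-u^t}^2\leq\frac5{16\mu}\rms{r^t}^2$.
By induction, $\rms{r^t}\leq4^{1-j}\sqrt{\mu/\rho}\,\bar R$. As $\rho_t=4^{-j}\rho$, we conclude that
\[
\rms{u^{t+1}-u^t}\leq3\cdot2^{-j}\bar R/\rho,\qquad\rms{y^{t+1}-y^t}\leq3\cdot8^{-j}\bar R.
\]
Summing over $j$ shows that the output satisfies
\[
\rms r\leq4^{-P}\sqrt{\mu/\rho}\,\bar R,\qquad\rms u\leq4\bar R/\rho,\qquad\rms{y-y^\star}\leq2\bar R.
\]
Since $\sqrt{\mu/\rho}=S_K/T$, the first two bounds follow.
Finally, maximizing \eqref{eq:gap} over all $x'$ gives
\[
\E\,\Gc_{\infty,Y}\leq\frac{\rms r^2}{2\mu}+\rms u\,(2\bar R+R_y+Y)\leq\frac{17}\rho\big(Y+2^{-P}\sqrt{\mu\rho}\,R_x\big)^2,
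\]
which implies the third.\qed

\subsection{Preparation for the lower bounds: Hidden rotations on a forest}
Consider a finite rooted forest, and let $\pi(c)$ be the parent of a node $c$.
Give each non-root node $c$ an independent Haar-distributed orthogonal matrix $O_c$ of order $\bar d$.
Fix a unit vector $\xi_0\in\R^{\bar d}$.
Put $\xi_v:=\xi_0$ at the roots, and $\xi_c:=O_c\xi_{\pi(c)}$ elsewhere.

A \emph{forward product} at $c$ returns $O_cz$ for a chosen $z$, and a \emph{backward product} returns $O_c^\top z$.
Initially only the roots are \emph{reached}.
A node becomes reached when a forward product is made at it while its parent is already reached.

\begin{lemma}\label{le:haar}
Let a deterministic procedure make at most $q<\bar d$ adaptive products and then output a vector $X$. For every non-root node $c$,
\[
\E\norm{X-\xi_c}\geq\mathbb P(c\text{ is not reached})-q\sqrt{q/(\bar d-q)}.
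\]
\end{lemma}

\begin{proof}
At any time, let $V_v$ be the span of the forward inputs and backward outputs at node $v$.
Given the answers so far, the matrices are independent, $O_v$ is known on $V_v$, and its restriction to $V_v^\perp$ is a uniformly distributed isometry onto $(O_vV_v)^\perp$.
This standard fact (compare \cite{DEM}) follows by induction.
Indeed, a product that gives new information reveals the image or preimage of one unit vector under one of these isometries.
By invariance of the Haar measure, that vector is uniform on the corresponding sphere, and the remaining isometry is again uniform.

Thus the conditional mean $\hat O_v$ of $O_v$ equals $O_v$ on $V_v$ and vanishes on $V_v^\perp$.
It has norm at most $1$ and rank at most $q$.
An informative product at $v$ adds to it a matrix $\eta\zeta^\top$, where $\eta$ and $\zeta$ are unit vectors.
For a forward product, $\zeta$ is determined by the past, and $\eta$ is uniform on the unit sphere of a subspace of dimension at least $\bar d-q$.
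For a backward product the roles are exchanged.

Number the nodes on the path from the root to $c$ as $0,1,\dots,J$.
By conditional independence, the conditional mean of $\xi_j$ is $m_j:=\hat O_j\cdots\hat O_1\xi_0$.
Its norm is nonincreasing in $j$.
Let $Z$ be this norm at the first unreached node of the path, and let $Z:=0$ if $c$ is reached.
Initially $Z=0$.

We claim that one product increases $\E Z$ by at most $\sqrt{q/(\bar d-q)}$.
We may assume that $c$ is unreached after it.
Let $j$ be the first unreached node after the product.
This index is determined before the answer is seen, and $\norm{m_j}\leq Z$ holds before the product.
The product is not a forward product at $j$, since that would have reached $j$.
So $m_j$ can change in only two ways.
\begin{itemize}
\item A backward product at a node $l\leq j$ changes it by at most $|\ip{\zeta,m_{l-1}}|$ in norm. This quantity has conditional second moment at most $1/(\bar d-q)$.
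\item A forward product at a node $l<j$ changes it by at most $\norm{\hat O_{l+1}\eta}$ in norm. This quantity has conditional second moment at most $q/(\bar d-q)$.
\end{itemize}
This proves the claim, and hence $\E Z\leq q\sqrt{q/(\bar d-q)}$ at the end.

Given all answers, $\ip{\xi_c-X,\xi_c-m_J}$ has mean $1-\norm{m_J}^2$ and is at most $(1+\norm{m_J})\norm{X-\xi_c}$.
So the conditional mean of $\norm{X-\xi_c}$ is at least $1-\norm{m_J}$.
When $c$ is not reached, this is at least $1-Z$.
\end{proof}

Now partition the non-root nodes into $n$ blocks.
Let $x=(x_c)$ be indexed by the non-root nodes and $y=(y_v)$ by the non-leaf nodes, with entries in $\R^{\bar d}$. Define
\begin{equation}\label{eq:A}
(Ax)_v:=x_v-\sum_{c:\,\pi(c)=v}O_c^\top x_c,\qquad\text{so that}\qquad(A^\top y)_c=y_c-O_cy_{\pi(c)}.
\end{equation}
Here $x_v:=0$ at the roots and $y_c:=0$ at the leaves.

Computing $Ax$ needs only backward products.
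Computing block $i$ of $A^\top y$ needs one forward product at each node of block $i$, and we make these in order of decreasing depth.
In the instances below only the matrices $O_c$ are hidden.
Each query to block $i$ is answered by at most one computation of the first kind, followed by at most one of the second. Therefore:
\begin{itemize}
\item[($*$)] A query to block $i$ can newly reach only nodes of block $i$ whose parents were reached before that query.
\end{itemize}
The number $q$ of products is at most $2k$ times the number of nodes.
We choose $\bar d$ so large that $q\sqrt{q/(\bar d-q)}\leq1/6$.

We prove each lower bound for a fixed random seed of the algorithm, on average over the matrices.
Averaging over the seed as well then shows that some fixed choice of matrices satisfies it.

\subsection{The proof of Theorem~\ref{th:low}: The polynomial terms}
Let $\lambda_i\geq0$ have sum $\Lambda>0$, and let $R>0$. Put
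\[
J_i:=\lfloor4k\lambda_i/\Lambda\rfloor,\qquad\Sigma:=\sum_iJ_i\geq4k-n\geq3k,\qquad\tau:=\frac\Lambda{8k},\qquad\beta:=\frac R{\sqrt\Sigma}.
\]
The forest has one path for each $i$ with $J_i\geq1$, and the $J_i$ non-root nodes of this path form block $i$.
Blocks with $J_i=0$ receive a dummy coordinate on which $h$ and $Kx$ do not depend, and we omit them from the notation.

On path $i$, the operator \eqref{eq:A} is a square matrix $A_i$ with $\norm{A_i}\leq2$.
Summing along the path gives, for each of its non-root nodes $c$,
\begin{equation}\label{eq:path}
\norm{z_c}\leq\sum_v\norm{(A_iz)_v}\leq\sqrt{J_i}\,\norm{A_iz}.
\end{equation}
Hence $\norm{A_i^{-1}}\leq J_i$.
The block-diagonal matrix $W:=\tau\,\mathrm{diag}(J_iA_i)$ therefore has blocks of norm at most $\lambda_i$, and $\norm{W^{-1}}\leq1/\tau$.
The vector $z^\star:=\beta(\xi_c)_c$ has norm $R$.
The vector $\bar b:=Wz^\star$ equals $-\tau J_i\beta\xi_0$ at root $i$ and vanishes elsewhere, so it does not depend on the hidden matrices.

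Let $z$ be computed from $k$ queries, and let $\epsilon_i$ be the norm of $z-z^\star$ at the leaf of path $i$.
By ($*$), the paths whose leaves are reached have total length at most $k$.
Lemma~\ref{le:haar} gives
\[
\E\sum_iJ_i\epsilon_i\geq\beta(\Sigma-k-\Sigma/6)\geq\beta\Sigma/2.
\]
By \eqref{eq:path} and the Cauchy--Schwarz inequality, $\tau\sum_iJ_i\epsilon_i\leq\sqrt\Sigma\,\norm{Wz-\bar b}$. Consequently,
\begin{equation}\label{eq:chain}
\E\norm{Wz-\bar b}\geq\tau R/2.
\end{equation}
The four claims follow by applying \eqref{eq:chain} to the instances below. Data that are not mentioned are zero.
\begin{itemize}
\item[(a)] Take $\lambda_i=a_i$, $R=R_x$, $K=W$, and $b=\bar b$. Then $(x^\star,y^\star)=(z^\star,0)$ and $u=Wx-\bar b$.
\item[(b)] Take $\lambda_i=a_i$, $R=R_y$, $K=W^\top$, and $f(x)=-\ip{\bar b,x}$. Then $(x^\star,y^\star)=(0,z^\star)$ and $r=Wy-\bar b$.
\item[(c)] We may assume $S_h>0$. Take $\lambda_i=\sqrt{L_i}$, $R=R_x$, and $h(x)=\frac12\norm{Wx-\bar b}^2$. Then $(x^\star,y^\star)=(z^\star,0)$ and $\norm r=\norm{W^\top(Wx-\bar b)}\geq\tau\norm{Wx-\bar b}$.
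\item[(d)] Take instance (a) with $f=\frac\mu2\norm\cdot^2$ and $R=\tau R_y/\mu$. Then $x^\star=z^\star$, and $y^\star=-\mu W^{-\top}z^\star$ has norm at most $R_y$.\qed
\end{itemize}

\subsection{The proof of Theorem~\ref{th:tree}: The start-up cost}
The idea is to spread the solution over trees whose branching grows very fast.
The leaves carry almost none of the norm of the solution, yet a point with a small residual has to be accurate on most of them.

\emph{Step 1: The forest.}
Let $M_j:=M^{5^{j-1}}$, $N_0:=1$, and $N_j:=M_1\cdots M_j=M^{(5^j-1)/4}$.
Since $5^{j-1}\geq4j-3$,
\begin{equation}\label{eq:growth}
\sum_{j=1}^J\frac1{M_j}\leq\frac17,\qquad
\sum_{j=1}^J\frac{N_j^3}{M_j^4}=\sum_{j=1}^JM^{-(5^{j-1}+3)/4}\leq\frac1{M-1}\leq\frac8{7M}.
\end{equation}
Take $Q:=n^J$ trees of depth $J$, indexed by $\sigma\in[n]^J$.
Each node at depth $j-1$ has $M_j$ children.
In tree $\sigma$, these children are assigned to the blocks $\sigma_j+1,\dots,\sigma_j+M_j$, modulo $n$.

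Since $M_j\leq n$, siblings lie in different blocks.
So each entry $(AU_iz)_v$ is a sum of at most two terms, and each $z_c$ occurs in at most two entries.
Thus $\norm{AU_i}^2\leq4$.

\emph{Step 2: Few leaves are reached.}
Label each leaf by the word in $[n]^J$ that lists the blocks along its path.
For a fixed position of the leaf, each word occurs exactly once as $\sigma$ varies.
By ($*$), the word of a reached leaf is a subsequence of the sequence of queried blocks.
The fraction of reached leaves is therefore at most
\begin{equation}\label{eq:frac}
\binom kJn^{-J}\leq\Big(\frac{3k}{nJ}\Big)^J\leq\frac14.
\end{equation}

\emph{Step 3: The instance.}
Let $\bar b$ equal $-\xi_0$ at the roots and zero elsewhere. Write $|c|$ for the depth of $c$, and define
\[
h(x):=\tfrac12\norm{Ax-\bar b}^2,\qquad f(x):=\tfrac12\sum_c\kappa_{|c|}\norm{x_c}^2.
\]
Here $\kappa_J:=M_J^2-M_J$, and $\kappa_j:=M_j^2-M_j-1+1/M_{j+1}$ for $j<J$. All these numbers are positive.
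By Step~1, $h$ has block constants $L_i=4$.

The minimizer of $h+f$ is $x_c^\star=N_{|c|}^{-2}\xi_c$.
Indeed, $(Ax^\star-\bar b)_v=N_j^{-2}(1-1/M_{j+1})\xi_v$ at every node $v$ of depth $j<J$.
By \eqref{eq:A}, the gradient at a node $c$ of depth $j$ is then
\[
N_j^{-2}\Big[\kappa_j+\mathbf 1_{j<J}\Big(1-\frac1{M_{j+1}}\Big)-M_j^2\Big(1-\frac1{M_j}\Big)\Big]\xi_c=0.
\]
Also,
\begin{equation}\label{eq:norm}
\norm{x^\star}^2=Q\sum_{j=1}^JN_j^{-3}\leq4QM^{-3}.
\end{equation}

\emph{Step 4: A small residual forces accuracy at the leaves.}
Let $x$ be any point, $\delta:=x-x^\star$, and $r:=\nabla(h+f)(x)$.
At a node $c$ of depth $j$, with $\delta_v:=0$ at the roots,
\[
(\kappa_j+\mathbf 1_{j<J})\,\delta_c=r_c+\sum_{c':\,\pi(c')=c}O_{c'}^\top\delta_{c'}+O_c\Big(\delta_{\pi(c)}-\sum_{c':\,\pi(c')=\pi(c)}O_{c'}^\top\delta_{c'}\Big).
\]
The coefficient on the left is at least $M_j^2-M_j$.
Let $E_j:=\sum_{|c|=j}\norm{\delta_c}$, with $E_0=E_{J+1}=0$.
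Taking norms and summing over depth $j$ gives
\[
(M_j^2-2M_j)E_j\leq\sum_{|c|=j}\norm{r_c}+E_{j+1}+M_jE_{j-1}.
\]
Put $G_j:=N_jE_j$ and $G:=\max_{j\leq J}G_j$. Let $r^{(j)}$ be the part of $r$ at depth $j$, which has $QN_j$ entries.
Multiplying the last inequality by $N_j/M_j^2$ and using $N_jE_{j+1}\leq G$, we obtain
\[
G_j-G_{j-1}\leq\sqrt Q\,\frac{N_j^{3/2}}{M_j^2}\norm{r^{(j)}}+\frac{3G}{M_j}.
\]
We sum this up to an index where $G$ is attained.
By \eqref{eq:growth} and the Cauchy--Schwarz inequality, $G\leq\sqrt{8Q/(7M)}\,\norm r+\frac37G$. Hence
\begin{equation}\label{eq:stab}
G_J\leq G\leq2\sqrt{Q/M}\,\norm r.
\end{equation}

\emph{Step 5: Conclusion.}
Let $x$ be the output of the algorithm. There are $QN_J$ leaves, so Lemma~\ref{le:haar} and \eqref{eq:frac} give
\[
\E G_J=\frac1{N_J}\sum_{|c|=J}\E\norm{N_J^2x_c-\xi_c}\geq Q\Big(\frac34-\frac16\Big)\geq\frac Q2.
\]
By \eqref{eq:stab} and \eqref{eq:norm}, $\E\norm r\geq\frac14\sqrt{QM}\geq\frac18M^2\norm{x^\star}$.
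The norm $\norm{x^\star}$ does not depend on the hidden matrices.
Multiplying $\bar b$ by $R_x/\norm{x^\star}$, and both $h$ and $f$ by $L/4$, completes the proof.\qed

\subsection{The proof of Corollary~\ref{co}}
With $\gamma=R_y/R_x$, Theorem~\ref{th:cvx} gives $\E\norm r\leq2n^2LR_x/T^2+4S_KR_y/T$ and $\E\norm u\leq3S_KR_x/T$.
This proves the upper bound.

Conversely, suppose that $k$ queries suffice.
Apply Theorem~\ref{th:tree} with $M=8$ and $J=1+\lfloor\log_5\log_8n\rfloor$.
Since $2LR_x>\varepsilon_r$, we must have $k>nJ/12$, which gives the first term of \eqref{eq:theta}.
In particular $12k\geq n$.
Parts (a)--(c) of Theorem~\ref{th:low}, applied with the budget $12k$, give the other three terms.\qed

\section{Conclusions}
The block steps of \cite{TL} suffice to compute approximate KKT points of \eqref{P} at rates that no randomized algorithm can improve.
These rates set in after $\Theta(\log\log n)$ passes over the blocks, and this delay is unavoidable.

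Three questions remain open.
Our lower bound on the delay uses a nonseparable $h$, and we have not determined the delay when $h=0$.
We do not claim that the time scale $T_\mu$ in the exponential terms of Theorem~\ref{th:scvx} is optimal.
Finally, we have neither optimized the constants nor run experiments, and a practical single-loop method with the same guarantees would be valuable.

\end{document}
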